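# WHAT A MONOTONIC CRITIC LEARNS IN A RANDOM GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-agent interpolated policy gradient (MAIPG) mixes the true policy gradient with the gradient of a monotonic (QMIX) critic, and its bias has been assessed empirically on random matrix games. We ask what the critic actually learns in such games, and answer the question for large teams. The on-policy least-squares QMIX critic is asymptotically additive, but it differs from the additive least-squares fit. It optimizes the additive loss plus a bonus for the *smallest gap between two utilities of any one agent*. The weight of this bonus is exactly the mean absolute payoff noise. In a purely random game the critic is therefore a Borda count, whose score for an action depends only on its rank. We derive a sharp ascent guarantee for MAIPG and the limiting angle between its update and the true gradient. We also show that with three or more actions, $\varepsilon$-greedy QMIX has no stable joint action in almost every large random game. The same argument gives the exact leading term of the statistical dimension of the high-dimensional isotonic cone.

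## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning (MARL) must cope with a joint action space that is exponential in the team size. Value factorization addresses this by building the critic from individual utilities. VDN (Sunehag et al. (2017)) adds them, while QMIX (Rashid et al. (2020b)) passes them through a monotonic mixer.

Both structures are used in policy gradient methods (Wang et al. (2020); Peng et al. (2021)). MAIPG (Anonymous) gives weight $1-\nu$ to the unbiased gradient and weight $\nu$ to the gradient of a factorized critic. Its analysis shows that an additive critic can preserve the true gradient. Its default critic, however, is QMIX, and its direct measurements of bias come from matrix games with independent random payoffs.

This raises a basic question: what is the least-squares QMIX critic of a random game? The additive fit has a closed form (Wang et al. (2021)). The monotonic fit is a projection onto a union of exponentially many cones, and it has mainly been understood through specially constructed games. One might expect it to equal the additive fit plus a correction for interactions.

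In this paper, we show that the correction is itself additive to leading order. A monotonic mixer can absorb payoff noise only in the gaps between utility values, so least squares pushes those values apart. We prove that this effect determines the critic asymptotically, simultaneously for all policies bounded away from the boundary. The resulting formula shows how the critic affects learning. With two actions, it amplifies weak advantages and does not slow ascent to leading order. With three actions, its gradient can be asymptotically orthogonal to the true one, so that the unbiased part of MAIPG supplies all the progress.

## 2 BACKGROUND

### 2.1 PRELIMINARIES

We consider a one-step game with $n$ agents, $m\ge2$ actions each, and a common payoff $Q:[m]^n\to\mathbb R$. A policy is a product distribution $\pi=\prod_i\pi_i$, with value $J=\mathbb E_\pi Q$. Fix $p_0>0$, and let $\Pi$ be the set of policies with $\pi_i(k)\ge p_0$ for all $i,k$. We write $\langle f,g\rangle=\mathbb E_\pi[fg]$, with norm $\|\cdot\|$.

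Let $\mathcal L$ be the space of centered additive functions $\ell(a)=\sum_i\ell_i(a_i)$, normalized by $\mathbb E_\pi\ell_i=0$. The orthogonal projection onto $\mathcal L$ is

$$Af=\sum_i\big(\mathbb E_\pi[f\mid a_i]-\mathbb E_\pi f\big).$$

Our games have the form $Q=q+\xi$. The entries $\xi(a)$ are i.i.d., centered, of variance $s^2>0$, and either bounded or Gaussian. They are drawn once and then fixed, and $\mathbf E$ denotes expectation over this draw. Write $\xi=\xi_+-\xi_-$ for the positive and negative parts, and set

$$\kappa=\mathbf E\,\xi_+(a)=\mathbf E\,\xi_-(a)=\tfrac12\mathbf E|\xi(a)|.$$

Fix a constant $H$. The signal $q$ is *regular at $\pi$* if $b=Aq$ and $r=q-\mathbb E_\pi q-b$ satisfy

$$\|b\|\le Hn^{-1/2},\qquad \|r\|\le Hn^{-3/4}.$$

Examples are $q=0$ and averages of uniformly bounded individual rewards. By Taylor expansion, any fixed $C^2$ function of the empirical action distribution is also regular. The random games used to test MAIPG have entries uniform on $[0,1]$, so after centering $q=0$ and $\kappa=1/8$.

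Unless stated otherwise, $m$ is fixed and $n$ is large. Constants $c,C>0$ depend only on $m,p_0,H$ and the noise law. Since $\pi$ denotes the policy, we write $\varpi=3.14159\ldots$.

### 2.2 VALUE FACTORIZATION METHODS

The least-squares VDN critic is $\mathbb E_\pi Q+AQ$. For QMIX we use the tabular class of Rashid et al. (2020a). It consists of all functions $M(u_1(a_1),\dots,u_n(a_n))$ with $M$ nondecreasing in each argument.

A *ranking* $\sigma=(\sigma_1,\dots,\sigma_n)$ is a tuple of bijections of $[m]$, where $\sigma_i(k)$ is the rank that agent $i$ gives to action $k$. Let $\mathcal M_\sigma$ be the closed convex cone of functions that are nondecreasing in each $\sigma_i(a_i)$, and let $P_\sigma$ be the projection onto it. The QMIX class is $\bigcup_\sigma\mathcal M_\sigma$. Indeed, a QMIX function lies in $\mathcal M_\sigma$ for every $\sigma$ that sorts its utilities, and conversely the ranks can serve as utilities.

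Following Eq. (14) of the MAIPG paper, a *fitted critic* is any

$$\hat Q\in\operatorname*{arg\,min}_{f\in\bigcup_\sigma\mathcal M_\sigma}\|Q-f\|^2. \tag{1}$$

### 2.3 INTERPOLATED POLICY GRADIENT

We use the mean MAIPG update in its score-function form,

$$\mathbb E_\pi\big[((1-\nu)Q+\nu\hat Q)\nabla_\theta\log\pi\big],$$

which appears in Eq. (13) of that paper. Errors due to the Gumbel-Softmax relaxation are not modeled.

For tabular softmax policies the scores span $\mathcal L$. Identify a parameter direction $v$ with the function $v^\top\nabla_\theta\log\pi$. The Fisher inner product then becomes $\langle\cdot,\cdot\rangle$, and the natural gradient form of the update (Kakade (2001)) is

$$g_\nu=(1-\nu)AQ+\nu A\hat Q. \tag{2}$$

Thus $g_0$ is the true gradient, and moving along $g_\nu$ changes $J$ at rate $\langle g_0,g_\nu\rangle$.

## 3 METHOD

In this section, we replace (1) by a problem with only $n(m-1)$ variables.

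### 3.1 THE GAP OBJECTIVE

For $\ell\in\mathcal L$, define

$$\operatorname{gap}(\ell)=\min_i\min_{k\ne k'}|\ell_i(k)-\ell_i(k')|.$$

If $\ell\in\mathcal M_\sigma$, then raising one agent's rank increases $\ell$ by at least this amount. Hence

$$\ell+\operatorname{gap}(\ell)\,\mathbf 1[\xi>0]\in\mathcal M_\sigma. \tag{3}$$

The second term is small, but it lowers the squared error by about $2\kappa\operatorname{gap}(\ell)$. This motivates the objective

$$\Phi(\ell)=2\langle b,\ell\rangle-\|\ell\|^2+2\kappa\operatorname{gap}(\ell),\qquad \Phi^*=\max_{\mathcal L}\Phi. \tag{4}$$

Maximizing $\Phi$ is the same as minimizing $\|b-\ell\|^2-\mathbf E|\xi|\cdot\operatorname{gap}(\ell)$. On $\mathcal L\cap\mathcal M_\sigma$ the gap is a minimum of linear functions, so $\Phi$ is strongly concave there. Let $\ell^\sigma$ be its unique maximizer on that cone.

### 3.2 CHARACTERIZATION OF THE FITTED CRITIC

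Our main result states that no monotonic mixer improves on (3) to leading order.

**Proposition 1** (Gap law). *With probability at least $1-e^{-n}$, the following holds for every $\pi\in\Pi$, every $q$ regular at $\pi$, every fitted critic $\hat Q$ of $Q=q+\xi$, and every $\sigma$ with $\hat Q\in\mathcal M_\sigma$:*

$$\|\hat Q-\mathbb E_\pi q-\ell^\sigma\|^2\le Cn^{-5/4},\qquad \Phi(\ell^\sigma)\ge\Phi^*-Cn^{-5/4}, \tag{5}$$

$$\big|\operatorname{Var}_\pi Q-\|Q-\hat Q\|^2-\Phi^*\big|\le Cn^{-5/4}. \tag{6}$$

*Moreover, $\|\ell^\sigma\|^2=\Phi(\ell^\sigma)$ and $c/n\le\Phi^*\le C/n$, so the errors are of lower order.*

Because one event covers all of $\Pi$, the result also applies to policies obtained by training on the same game.

## 4 THEORETICAL ANALYSIS

We now use the gap law to study ascent, stability and the ranking chosen by the critic. All proofs are given in Appendix B.

### 4.1 ASCENT BOUNDS FOR MAIPG

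The next bounds are informative when $\|g_0\|^2$ has order $1/n$, as it does for an average of nondegenerate individual rewards.

**Proposition 2** (Sharp ascent bounds). *On the event of Proposition 1, for every $\nu\in[0,1]$:*

1. *$\langle g_0,g_\nu\rangle\ge(1-\nu)\|g_0\|^2-C\nu n^{-9/8}$.*

2. *The factor $1-\nu$ is sharp for $m=3$. If $\pi_i=(\frac12,\frac14,\frac14)$ and $q(a)=\frac{\kappa}{10n}\sum_i(2\cdot\mathbf 1[a_i=1]-1)$, then $\|g_0\|^2$ and $\|g_1\|^2$ have order $1/n$, but $|\langle g_0,g_1\rangle|\le Cn^{-9/8}$.*

3. *For $m=2$, we have $\langle g_0,g_\nu\rangle\ge\|g_0\|^2-C\nu n^{-9/8}$. In this case, let*
$$\delta_i=b_i(2)-b_i(1),\qquad \hat\delta_i=\mathbb E_\pi[\hat Q\mid a_i=2]-\mathbb E_\pi[\hat Q\mid a_i=1],\qquad v_i=\pi_i(1)\pi_i(2),$$
*and let $\tau>0$ solve $\sum_iv_i(\tau-|\delta_i|)_+=\kappa$. Then*
$$\sum_iv_i\big(|\hat\delta_i|-\max\{|\delta_i|,\tau\}\big)^2\le Cn^{-5/4}.$$

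With two actions, QMIX therefore assigns credit by water-filling. It keeps large individual effects and raises small ones to a common level $\tau\ge4\kappa/n$, even when the signal does not depend on the agent. Part 2 gives a reason to choose $\nu<1$ that persists with unlimited data and exact critic optimization.

### 4.2 THE FITTED CRITIC AS A BORDA COUNT

Define the centered Borda count of a ranking, and its variance, by

$$B_\sigma(a)=\sum_i\big(\sigma_i(a_i)-\mathbb E_\pi\sigma_i\big),\qquad V_\sigma=\|B_\sigma\|^2=\sum_i\operatorname{Var}_{\pi_i}(\sigma_i).$$

The $\varepsilon$-greedy policy at a joint action $\mu$ is $\pi_i(k)=(1-\varepsilon)\mathbf 1[k=\mu_i]+\varepsilon/m$. Following Wan et al. (2022) and Tao et al. (2026), call $\mu$ *stable* if some critic fitted under this policy has utilities with $\mu_i\in\arg\max u_i$ for every $i$.

**Proposition 3** (Borda count and absence of stable points). *Let $q=0$.*

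1. *On the event of Proposition 1,*
$$\Big\|\hat Q-\frac{\kappa}{V_\sigma}B_\sigma\Big\|^2\le Cn^{-5/4},\qquad V_\sigma\le\min_{\sigma'}V_{\sigma'}+Cn^{3/4}.$$

2. *Fix $\varepsilon\in(0,1)$ and take $p_0=\varepsilon/m$. On the same event, for every $\mu$, every critic fitted under the $\varepsilon$-greedy policy at $\mu$ gives $\mu_i$ a median rank for all but $Cn^{3/4}$ agents. In particular, if $m\ge3$, no joint action is stable.*

The critic prefers rankings of small variance, because these provide a given gap at the lowest cost. It consequently places the action being played in the middle, even if $\mu$ is the optimal joint action. For $m\ge3$, each exact refit changes the greedy action of almost every agent.

By contrast, VDN has a stable point in every game. Choose $\mu$ to maximize the value of its $\varepsilon$-greedy policy. Since $J$ is affine in $\pi_i$, each $\mu_i$ then maximizes $\mathbb E_\pi[Q\mid a_i]$, which is the VDN utility up to a constant.

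We can also evaluate the variance ratio used in the MAIPG paper. For payoffs uniform on $[0,1]$ and the uniform policy, (6) with $\Phi^*=\kappa^2/V_\sigma$ gives, in probability,

$$R_{\rm Var}=\frac{\operatorname{Var}_\pi(Q-\hat Q)}{\operatorname{Var}_\pi Q}=1-\frac{9+o(1)}{4n(m^2-1)}.$$

### 4.3 THE RANKING AT THE UNIFORM POLICY

At the uniform policy all $V_\sigma$ are equal, so Proposition 3 does not identify the ranking. The true advantages are exponentially small, far below the errors in (5). Nevertheless, they decide the outcome.

**Proposition 4** (Rank recovery). *Let $q=0$ and let $\pi$ be uniform. Let $\sigma_i^*$ sort the actions of agent $i$ by $\mathbb E_\pi[Q\mid a_i]$. For any fitted critic $\hat Q\in\mathcal M_\sigma$, the fraction of agents with $\sigma_i\ne\sigma_i^*$ tends to zero in probability. For each fixed $\nu\in(0,1]$, in probability,*

$$\frac{\langle g_0,g_\nu\rangle}{\|g_0\|\|g_\nu\|}\to\sqrt{\frac{3m}{\varpi(m+1)}},\qquad \frac{\|g_\nu\|}{\|g_0\|}=(1+o(1))\frac{\nu\kappa\sqrt{12}}{s(m-1)\sqrt{m+1}}\cdot\frac{m^{n/2}}{n}.$$

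The initial MAIPG update thus keeps the order of the true advantages, discards their sizes, and is exponentially longer than the true gradient. The limiting cosine increases from about $0.80$ at $m=2$ toward $0.98$. It depends on neither $\nu$ nor the noise law.

### 4.4 THE EFFECTIVE SIZE OF THE MONOTONIC CLASS

The statistical dimension of a cone is the expected squared Euclidean length of the projection of a standard Gaussian vector onto it (Amelunxen et al. (2014)). For the VDN class it is $1+n(m-1)$.

**Proposition 5** (Statistical dimension). *For $2\le m\le\sqrt n$, the cone of coordinatewise nondecreasing functions on $[m]^n$ has statistical dimension*

$$\frac6\varpi\cdot\frac{m^n}{n(m^2-1)}\Big(1+O\big(m^{1/2}n^{-1/4}\big)\Big),$$

*with an absolute implied constant. On the Boolean cube this is $(2/\varpi+o(1))\,2^n/n$.*

For fixed $m$, monotonicity alone therefore reduces the effective dimension of a joint critic only by a factor of order $n$.

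## 5 CONCLUSION AND FUTURE WORKS

In large random games, the QMIX critic is an additive fit with a bonus for separating utilities. This describes its credit assignment, its instability under $\varepsilon$-greedy sampling, and its contribution to the interpolated gradient.

The results concern exact least squares over the full monotonic class. A small mixing network need not be able to represent (3), and our error terms give no quantitative prediction for teams of three or four agents. Mixers of limited capacity, and exploration rates that vanish with $n$, remain to be analyzed.

## A RELATED WORKS

**Value factorization methods.** Wang et al. (2021) solve the additive least-squares problem. Rashid et al. (2020a) formalize QMIX as a projection and exhibit games in which it has the wrong maximizer, and Mahajan et al. (2019) prove suboptimality on a constructed family. Rashid et al. (2020b) compare QMIX and VDN numerically on small random games. Wan et al. (2022) and Tao et al. (2026) explain failures through suboptimal stable points. Proposition 3 identifies a different failure, in which no stable point exists. We know of no earlier asymptotic formula for the QMIX projection.

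**Multi-agent policy gradient methods.** DOP (Wang et al. (2020)) uses an additive critic, and FACMAC (Peng et al. (2021)) allows nonlinear mixers. The interpolation, the on-policy critic model and the random-game setting studied here come from MAIPG. Its general bias bound is stated in terms of an unspecified approximation error, whereas Proposition 1 determines the leading-order gradient bias.

**Isotonic regression.** The QMIX class coincides with the model of isotonic regression with unknown permutations (Pananjady & Samworth (2022)). The result closest to Proposition 5 is that of Han et al. (2019). They place the statistical dimension between $c_nm^{n-2}$ and $m^{n-2}$ times a polylogarithmic factor, where $c_n$ decays superexponentially. Their bounds also cover fixed $n$ and large $m$, which ours do not.

Their lower bound fits the signs of the noise on one antichain, and (3) applies this idea at all levels at once. Our upper bound uses the classical dual description of order restrictions by nonnegative edge multipliers (Barlow et al. (1972)). It also uses the principle that the total influence of a monotone function is controlled by its linear part (see Bshouty & Tamon (1996)). The new ingredient is an explicit choice of multipliers that matches the lower bound, including its constant.

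## B OMITTED PROOFS

We use two standard facts. First, the projection $P$ onto a closed convex cone $\mathcal C$ satisfies

$$\|Pg\|^2=\langle g,Pg\rangle=\max_{f\in\mathcal C}\big(2\langle g,f\rangle-\|f\|^2\big),\qquad \|Pg\|=\max_{f\in\mathcal C,\ \|f\|\le1}\langle g,f\rangle. \tag{7}$$

Second, if $F$ is convex and $L$-Lipschitz in the Euclidean norm, then

$$\mathbf P\big(|F(\xi)-\mathbf EF(\xi)|>t\big)\le Ce^{-ct^2/L^2}, \tag{8}$$

with constants depending only on the noise law. This is Talagrand's inequality for bounded entries and Gaussian concentration for Gaussian entries (Boucheron et al. (2013), Chapters 5 and 7).

### B.1 OMITTED PROOFS IN SECTION 3.2

Whenever a ranking is fixed, we name each action by its rank. Given nonnegative weights $w_{ik}$ for $i\le n$ and $1\le k<m$, set $w_{i0}=w_{im}=0$ and define

$$\alpha_i(k)=\frac{w_{ik}}{\pi_i(k)},\qquad \beta_i(k)=\frac{w_{i,k-1}}{\pi_i(k)},$$

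$$\rho^-(a)=\sum_i\alpha_i(a_i),\qquad \rho^+(a)=\sum_i\beta_i(a_i),\qquad \ell_w=\rho^+-\rho^-.$$

Then $\ell_w\in\mathcal L$, and summation by parts gives

$$\langle\ell_w,f\rangle=\sum_{i,k}w_{ik}\big(\mathbb E_\pi[f\mid a_i=k+1]-\mathbb E_\pi[f\mid a_i=k]\big). \tag{9}$$

In particular, $\langle\ell_w,f\rangle\ge0$ on $\mathcal M_\sigma$. The key step is to show that noise correlates with a monotone function hardly more than $\kappa\ell_w$ does. Define

$$T(\pi,\sigma,w)=\max_{f\in\mathcal M_\sigma,\ \|f\|\le1}\langle\xi-\kappa\ell_w,f\rangle.$$

**Lemma 1.** *Let $\pi$ be any product policy with full support, and put $\omega_i=\max_k\max\{\alpha_i(k),\beta_i(k)\}$. Suppose that $\sum w_{ik}=1$ and $\sum_i\omega_i^2\le K^2/n$. Then*

$$\|\ell_w\|\le Cn^{-1/2},\qquad \mathbf ET^2\le C\big(n^{-2}+n^{-1}\|\ell_w\|\big),$$

*where $C$ depends only on $K$ and the noise law.*

*Proof.* **Step 1: a random edge.** Choose $(i,k)$ with probability $w_{ik}$. Set $X_i=k$, draw the other coordinates of $X$ from $\pi$, and let $Y=X+e_i$. The densities of $X$ and $Y$ with respect to $\pi$ are $\rho^-$ and $\rho^+$. Both are at most $\sum_i\omega_i\le K$.

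Under $\pi$, each of $\rho^\pm-1$ is a sum of independent centered terms bounded by $\omega_i$. Writing $\|\cdot\|_4$ for the $L^4(\pi)$ norm and expanding the fourth power gives

$$\|\rho^\pm-1\|_4\le Cn^{-1/2}. \tag{10}$$

This also bounds $\|\ell_w\|\le\|\ell_w\|_4$. Define

$$Ug(x)=\sum_i\alpha_i(x_i)g(x+e_i),\qquad Dg(x)=\sum_i\beta_i(x_i)g(x-e_i).$$

Terms outside the grid have coefficient zero. With $\mathbb E$ denoting expectation over the edge,

$$\mathbb E[g(X)f(Y)]=\langle g,Uf\rangle=\langle Dg,f\rangle.$$

**Step 2: cancelling the noise.** Fix $f\in\mathcal M_\sigma$ with $\|f\|\le1$, and put $\Delta=f(Y)-f(X)\ge0$. Adding a nonnegative term gives

$$\langle\xi,f\rangle\le\langle\xi,f\rangle+\kappa^{-1}\mathbb E[\xi_+(X)\xi_-(Y)\Delta]=\langle R,f\rangle, \tag{11}$$

where

$$R=\xi_+\big(1-\kappa^{-1}U\xi_-\big)-\xi_-\big(1-\kappa^{-1}D\xi_+\big).$$

The entry $\xi(x)$ is independent of the entries at its neighbors. Hence $\mathbf ER=\kappa(1-\rho^-)-\kappa(1-\rho^+)=\kappa\ell_w$. Set $h=R-\kappa\ell_w$. By (11), it suffices to bound $\langle h,f\rangle$.

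**Step 3: moments of the remainder.** We claim that

$$\mathbf E\|h\|_4^4\le Cn^{-2},\qquad \mathbf E\|Dh\|^2\le Cn^{-2}. \tag{12}$$

For the first bound, write

$$\kappa^{-1}U\xi_-(x)-1=(\rho^-(x)-1)+\kappa^{-1}\sum_i\alpha_i(x_i)\big(\xi_-(x+e_i)-\kappa\big).$$

For fixed $x$, the last sum has independent centered terms, so its fourth moment is at most $C(\sum_i\omega_i^2)^2$. The same holds for $D\xi_+$. Combining this with (10) and the independence of $\xi(x)$ proves the first bound.

For the second, fix $y$ and $i\ne j$ with $y_i,y_j\ge2$. The value $h(x)$ depends only on the entries at $x$ and its grid neighbors. The only entries shared by $h(y-e_i)$ and $h(y-e_j)$ are therefore those at $y$ and $z=y-e_i-e_j$. Given these two entries, the two values are independent, and

$$\mathbf E[h(y-e_i)\mid\xi(y),\xi(z)]=-\alpha_i(y_i-1)\big(\xi_-(y)-\kappa\big)+\beta_j(y_j)\big(\xi_+(z)-\kappa\big).$$

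The same formula holds with $i$ and $j$ exchanged. It follows that $|\mathbf E[h(y-e_i)h(y-e_j)]|\le C\omega_i\omega_j$. The off-diagonal terms of $\mathbf E\|Dh\|^2$ thus total at most $C\sum_{i\neq j}\omega_i^2\omega_j^2\le Cn^{-2}$.

For the diagonal terms, the identity $\pi_i(k+1)\beta_i(k+1)=\pi_i(k)\alpha_i(k)$ gives

$$\mathbb E_{y\sim\pi}\big[\beta_i(y_i)^2h(y-e_i)^2\big]\le\omega_i^2\|h\|^2.$$

Since $\mathbf E\|h\|^2\le C/n$, these also total at most $Cn^{-2}$. This proves (12).

**Step 4: using monotonicity again.** We have the identity

$$\langle h,f\rangle=\langle h(1-\rho^-),f\rangle+\langle Dh,f\rangle-\mathbb E[h(X)\Delta].$$

By (9), $\mathbb E\Delta\le\|\ell_w\|$. The density bounds give $\mathbb E\Delta^2\le4K$ and $\mathbb Eh(X)^4\le K\|h\|_4^4$. Because $\Delta\ge0$, Hölder's inequality yields

$$\mathbb E[|h(X)|\Delta]\le(\mathbb Eh(X)^4)^{1/4}(\mathbb E\Delta)^{1/2}(\mathbb E\Delta^2)^{1/4}\le C\|h\|_4\|\ell_w\|^{1/2}.$$

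Consequently,

$$T\le\|h\|_4\|1-\rho^-\|_4+\|Dh\|+C\|h\|_4\|\ell_w\|^{1/2}.$$

Squaring and applying (10) and (12) completes the proof. $\square$

**Lemma 2.** *Fix $K'$, and let $W=\{w\ge0:\sum w_{ik}=1,\ \sum w_{ik}^2\le K'/n\}$. With probability at least $1-e^{-n}$, for all $\pi\in\Pi$, all $\sigma$, all $w\in W$ and all $i,k$,*

$$T(\pi,\sigma,w)\le Cn^{-3/4},\qquad |\mathbb E_\pi\xi_+-\kappa|\le2n^{-2},\qquad |\mathbb E_\pi[\xi\mid a_i=k]|\le2n^{-2}.$$

*Here $C$ may also depend on $K'$. In particular, $|\mathbb E_\pi\xi|\le2n^{-2}$ and $\|A\xi\|\le2n^{-3/2}$.*

*Proof.* We have $\omega_i\le p_0^{-1}\max_kw_{ik}$, so Lemma 1 gives $\mathbf ET\le Cn^{-3/4}$.

Every joint action has probability at most $(1-p_0)^n$. Thus $T$, $\mathbb E_\pi\xi_+$ and $\mathbb E_\pi[\xi\mid a_i=k]$ are convex functions of $\xi$ with Lipschitz constant at most $C(1-p_0)^{n/2}$. By (8), each deviates from its mean by more than $n^{-2}$ with probability at most

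$$C\exp\big(-cn^{-4}(1-p_0)^{-n}\big). \tag{13}$$

Outside an event of probability $Cm^ne^{-cn^2}$, we have $\max_a|\xi(a)|\le n$. In that case all three quantities are $C^n$-Lipschitz in $(\pi_1,\dots,\pi_n,w)$ for the $\ell^1$ distance. This is immediate for the two averages. The quantity $T$ is the supremum of

$$\frac{[\langle\xi-\kappa\ell_w,f\rangle]_+}{\|f\|}$$

over $f\in\mathcal M_\sigma$ with $\max|f|=1$. By (9), the numerator is bounded by $Cn$ and is $Cn$-Lipschitz. Also, $\|f\|^2$ is $1$-Lipschitz and at least $p_0^n$. This gives the claimed Lipschitz bound.

The set $\Pi\times W$ is bounded and has dimension $O(n)$, so it has a net of mesh $n^{-2}C^{-n}$ and size $e^{O(n^2)}$. The probability (13) is doubly exponentially small. A union bound over the net, the $(m!)^n$ rankings and the pairs $(i,k)$ finishes the proof. $\square$

**Lemma 3.** *For a suitable constant $K'$, on the event of Lemma 2, every $\pi\in\Pi$, every $q$ regular at $\pi$, and every ranking $\sigma$ satisfy*

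$$\|f^\sigma-\ell^\sigma\|^2\le Cn^{-5/4},\qquad \big|\|f^\sigma\|^2-\Phi(\ell^\sigma)\big|\le Cn^{-5/4},$$

*where $f^\sigma=P_\sigma(Q-\mathbb E_\pi q)$. Also, $\Phi(\ell^\sigma)=\|\ell^\sigma\|^2\le C/n$.*

*Proof.* Assume $\mathbb E_\pi q=0$, and write $\ell=\ell^\sigma$ and $\tau=\operatorname{gap}(\ell)$. The formula

$$\|\ell_i\|^2=\sum_{k<k'}\pi_i(k)\pi_i(k')\big(\ell_i(k)-\ell_i(k')\big)^2 \tag{14}$$

gives $\tau\le\|\ell\|/(p_0\sqrt n)$. Optimality under rescaling of $\ell$ gives $\|\ell\|^2=\langle b,\ell\rangle+\kappa\tau$. Hence

$$\Phi(\ell)=\|\ell\|^2,\qquad \|\ell\|\le Cn^{-1/2},\qquad \tau\le C/n.$$

*Choice of weights.* The pair $(\ell,\tau)$ maximizes $2\langle b,\ell\rangle-\|\ell\|^2+2\kappa\tau$ subject to the linear constraints $\ell_i(k+1)-\ell_i(k)\ge\tau\ge0$. The Karush–Kuhn–Tucker conditions provide $\lambda_{ik}\ge0$ with

$$\ell=b+\ell_\lambda,\qquad \Lambda:=\sum\lambda_{ik}\ge\kappa.$$

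By (9), $\lambda_{ik}=\langle\ell_\lambda,\mathbf 1[a_i>k]\rangle\le\|(\ell_\lambda)_i\|$. Therefore $\sum\lambda_{ik}^2\le m\|\ell-b\|^2\le C/n$. It follows that $w=\lambda/\Lambda$ belongs to $W$, for a constant $K'$ depending only on $m,p_0,H,\kappa$.

*Upper bound.* For $f\in\mathcal M_\sigma$ we have $\kappa\langle\ell_w,f\rangle\le\langle\ell_\lambda,f\rangle$. Lemma 2 and $\|r\|\le Hn^{-3/4}$ then imply

$$\langle Q,f\rangle\le\langle\ell,f\rangle+Cn^{-3/4}\|f\|.$$

Take $f=f^\sigma$ and use (7). This first gives $\|f^\sigma\|\le Cn^{-1/2}$, and then

$$\|f^\sigma\|^2=2\langle Q,f^\sigma\rangle-\|f^\sigma\|^2\le\|\ell\|^2-\|f^\sigma-\ell\|^2+Cn^{-5/4}. \tag{15}$$

*Lower bound.* Put $\eta=\mathbf 1[\xi>0]$. By (3), we may use $\ell+\tau\eta$ in (7). Since $r\perp\mathcal L$,

$$\begin{aligned}\|f^\sigma\|^2&\ge2\langle b,\ell\rangle-\|\ell\|^2+2\tau\mathbb E_\pi\xi_++2\langle A\xi,\ell\rangle+2\tau\langle b+r-\ell,\eta\rangle-\tau^2\|\eta\|^2\\&\ge\Phi(\ell)-Cn^{-3/2}.\end{aligned} \tag{16}$$

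Comparing (15) and (16) proves both estimates. $\square$

*Proof of Proposition 1.* Work on the event of Lemma 3. The cones are invariant under adding constants. Thus a fitted critic in $\mathcal M_\sigma$ equals $\mathbb E_\pi q+f^\sigma$, and its loss is

$$\|Q-\mathbb E_\pi q\|^2-\|f^\sigma\|^2=\operatorname{Var}_\pi Q+(\mathbb E_\pi\xi)^2-\|f^\sigma\|^2.$$

Its ranking therefore maximizes $\|f^\sigma\|$. Since $\Phi^*=\max_\sigma\Phi(\ell^\sigma)$, Lemma 3 gives (5), (6) and $\Phi^*\le C/n$.

Finally, for any ranking, the two values $\Phi(\pm\kappa B_\sigma/V_\sigma)$ average to $\kappa^2/V_\sigma\ge c/n$. Hence $\Phi^*\ge c/n$. $\square$

### B.2 OMITTED PROOFS IN SECTION 4.1

*Proof of Proposition 2.* Write $\ell=\ell^\sigma$. Proposition 1 and Lemma 2 give $\|g_0-b\|\le2n^{-3/2}$ and $\|g_1-\ell\|\le Cn^{-5/8}$. Thus $\|g_0\|^2=\|b\|^2+O(n^{-2})$, and

$$\langle g_0,g_\nu\rangle=(1-\nu)\|g_0\|^2+\nu\langle b,\ell\rangle+O(\nu n^{-9/8}). \tag{17}$$

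**Part 1.** By (5), $4\langle b,\ell\rangle=\Phi(\ell)-\Phi(-\ell)\ge-Cn^{-5/4}$. Substitute this in (17).

**Part 2.** Put $\gamma=\kappa/10$, so that $\|b\|^2=\gamma^2/n$. Any element of $\mathcal L$ has components of the form $n^{-1}(x_i,-x_i+y_i,-x_i-y_i)$. If $t$ is $n$ times its gap, then

$$n\Phi=\frac1n\sum_i\Big(2\gamma x_i-x_i^2-\frac{y_i^2}2\Big)+2\kappa t.$$

The choice $x_i=0$, $y_i=2\kappa$ shows that $n\Phi^*\ge2\kappa^2$. Hence $n\Phi(\ell)\ge2\kappa^2-Cn^{-1/4}$. Since also $n\Phi(\ell)\le\gamma^2+2\kappa t$, the value of $t$ for $\ell$ is at least $0.9\kappa$ for large $n$.

The gap constraints are $|y_i|\ge t/2$ and $\big||y_i|-2|x_i|\big|\ge t$. They imply

$$x_i^2+y_i^2/2\ge t^2/2+t|x_i|/4.$$

If $|y_i|\ge t+2|x_i|$, this is immediate. Otherwise $|x_i|\ge3t/4$, and it follows from $y_i^2/2\ge t^2/8$ and $(|x_i|-3t/4)(|x_i|+t/2)\ge0$.

With $\bar x=n^{-1}\sum_i|x_i|$, we obtain

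$$n\Phi(\ell)\le2\kappa t-t^2/2-(t/4-2\gamma)\bar x\le2\kappa^2-\kappa\bar x/40.$$

Therefore $\bar x\le Cn^{-1/4}$ and $|\langle b,\ell\rangle|\le\gamma\bar x/n\le Cn^{-5/4}$. Now use (17). The order of $\|g_1\|^2$ follows from Proposition 1.

**Part 3.** Put $d_i=\ell_i(2)-\ell_i(1)$ and $t_i=\max\{|\delta_i|,\tau\}$. Then

$$\Phi(\ell)=\sum_iv_i(2\delta_id_i-d_i^2)+2\kappa\min_i|d_i|.$$

The definition of $\tau$ gives $\kappa\min_i|d_i|\le\sum_iv_i(t_i-|\delta_i|)|d_i|$. Hence

$$\Phi(\ell)\le\sum_iv_it_i^2-\sum_iv_i(|d_i|-t_i)^2-2\sum_iv_i(|\delta_id_i|-\delta_id_i).$$

The value $\sum_iv_it_i^2$ is attained by taking increments of size $t_i$ with the sign of $\delta_i$, using either sign when $\delta_i=0$. By (5), each of the last two sums is therefore at most $Cn^{-5/4}$.

Since $\sum_iv_i(\hat\delta_i-d_i)^2=\|g_1-\ell\|^2\le Cn^{-5/4}$, the water-filling estimate follows. Cauchy–Schwarz also gives

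$$\langle b,\ell\rangle\ge\sum_iv_i|\delta_i|t_i-Cn^{-9/8}\ge\|b\|^2-Cn^{-9/8}.$$

Together with (17), this proves the ascent bound. $\square$

### B.3 OMITTED PROOFS IN SECTION 4.2

*Proof of Proposition 3.* If $\ell\in\mathcal L\cap\mathcal M_\sigma$ has gap $\tau$, then $|\ell_i(k)-\ell_i(k')|\ge\tau|\sigma_i(k)-\sigma_i(k')|$. By (14), $\|\ell\|^2\ge\tau^2V_\sigma$. As $b=0$,

$$\Phi(\ell)\le2\kappa\tau-\tau^2V_\sigma\le\kappa^2/V_\sigma,$$

with equality at $\ell=\kappa B_\sigma/V_\sigma$. This identifies $\ell^\sigma$. All $V_\sigma$ lie between $cn$ and $Cn$, so part 1 follows from (5).

For the $\varepsilon$-greedy policy, the law of total variance gives

$$V_\sigma=\frac{n\varepsilon(m^2-1)}{12}+\varepsilon(1-\varepsilon)\sum_i\Big(\sigma_i(\mu_i)-\frac{m+1}2\Big)^2.$$

Each agent that gives $\mu_i$ a nonmedian rank adds at least $\varepsilon(1-\varepsilon)$ to $V_\sigma-\min_{\sigma'}V_{\sigma'}$. By part 1 there are at most $Cn^{3/4}$ such agents.

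If $\mu$ were stable, we could sort the utilities with ties broken so that $\sigma_i(\mu_i)=m$ for every $i$. For $m\ge3$ this rank is not a median, which is a contradiction for large $n$. $\square$

### B.4 OMITTED PROOFS IN SECTION 4.3

*Proof of Proposition 4.* Put $N=m^n$, $V=n(m^2-1)/12$ and $\bar B_\sigma=B_\sigma/\sqrt V$. Work on the event of Lemma 3. For every ranking, $f^\sigma/\|f^\sigma\|$ is then within $\zeta=Cn^{-1/8}$ of $\bar B_\sigma$.

**Step 1: comparing rankings.** Define, for all values of $\xi$,

$$Z_\sigma=\max\big\{\langle\xi,f-\bar B_\sigma\rangle:\ f\in\mathcal M_\sigma,\ \|f\|\le1,\ \|f-\bar B_\sigma\|\le\zeta\big\}.$$

On our event, (7) gives $\|f^\sigma\|=\langle\xi,\bar B_\sigma\rangle+Z_\sigma$.

Each $Z_\sigma$ is convex and $\zeta N^{-1/2}$-Lipschitz in $\xi$. Since the policy is uniform, relabeling actions shows that all $Z_\sigma$ have the same mean. By (8) and a union bound over the $(m!)^n$ rankings, with probability tending to one,

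$$\max_{\sigma,\sigma'}|Z_\sigma-Z_{\sigma'}|\le C\zeta\sqrt{n/N}.$$

The ranking $\sigma$ of a fitted critic maximizes $\|f^\sigma\|$. Therefore

$$\langle\xi,\bar B_{\sigma^*}-\bar B_\sigma\rangle\le C\zeta\sqrt{n/N}. \tag{18}$$

**Step 2: normalized advantages.** Let

$$z_i(k)=s^{-1}\sqrt{N/m}\,\big(\mathbb E_\pi[\xi\mid a_i=k]-\mathbb E_\pi\xi\big).$$

Then $\|g_0\|^2=(s^2/N)\sum_{i,k}z_i(k)^2$. Using $\sigma_i(k)-\frac{m+1}2=\frac12\sum_{k'}\operatorname{sgn}(\sigma_i(k)-\sigma_i(k'))$, we also have

$$\langle\xi,\bar B_\sigma\rangle=\frac{s}{2\sqrt{mNV}}\sum_i\sum_{k<k'}\operatorname{sgn}\big(\sigma_i(k)-\sigma_i(k')\big)\big(z_i(k)-z_i(k')\big). \tag{19}$$

This is maximized by $\sigma^*$, for which each summand equals $|z_i(k)-z_i(k')|$.

The pair $(z_1,z_2)$ is a fixed linear function of the $m^2$ independent normalized noise sums obtained by fixing $(a_1,a_2)$. By the central limit theorem, it converges to the normalized, centered row and column sums of an i.i.d. Gaussian matrix. These two vectors are independent, and each is distributed as a standard Gaussian vector in $\mathbb R^m$ minus its coordinate average.

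The $z_i$ are exchangeable, and their moments of each order are bounded uniformly in $n$. Hence, for any continuous $\phi$ of polynomial growth, $\operatorname{Cov}(\phi(z_1),\phi(z_2))\to0$. By Chebyshev's inequality, $n^{-1}\sum_i\phi(z_i)$ converges in probability to its Gaussian expectation. In particular,

$$\|g_0\|^2=(1+o(1))\frac{s^2n(m-1)}N,\qquad \langle\xi,\bar B_{\sigma^*}\rangle=(1+o(1))\frac{s\,n\,m(m-1)}{2\sqrt{\varpi mNV}}. \tag{20}$$

Here we used that two independent standard Gaussians have mean absolute difference $2/\sqrt\varpi$.

**Step 3: conclusions.** Let $\gamma_i=\min_{k\ne k'}|z_i(k)-z_i(k')|$. An agent with $\sigma_i\ne\sigma_i^*$ reverses at least one pair in (19), so (18) gives

$$\sum_{i:\,\sigma_i\ne\sigma_i^*}\gamma_i\le C\zeta n.$$

For fixed $t>0$, the fraction of such agents is at most $C\zeta/t+n^{-1}\#\{i:\gamma_i\le t\}$. By Step 2, the last term is at most $Ct+o(1)$ in probability. Letting $n\to\infty$ and then $t\to0$ proves rank recovery.

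By (20), $\|g_0\|$ is exponentially small. Proposition 3 then gives

$$\big\|g_\nu-\nu\kappa V^{-1/2}\bar B_\sigma\big\|=o(V^{-1/2}).$$

Together with (20), this proves the norm ratio. The cosine equals $\langle\xi,\bar B_\sigma\rangle/\|g_0\|+o(1)$. By (18) and the maximality of $\sigma^*$ in (19), we may replace $\sigma$ by $\sigma^*$. The limit, by (20), is

$$\frac{\sqrt{nm(m-1)}}{2\sqrt{\varpi V}}=\sqrt{\frac{3m}{\varpi(m+1)}}.\qquad\square$$

### B.5 OMITTED PROOFS IN SECTION 4.4

*Proof of Proposition 5.* Take standard Gaussian noise, the uniform policy and the identity ranking $\sigma$. Then $\kappa^2=1/(2\varpi)$, and the statistical dimension is $m^n\mathbf E\|P_\sigma\xi\|^2$. With $V=n(m^2-1)/12$, choose

$$w_{ik}=\frac{k(m-k)}{2mV}.$$

Direct calculation gives $\sum w_{ik}=1$, $\ell_w=B_\sigma/V$ and $\omega_i\le m^2/(8V)\le2/n$. Lemma 1 applies with $K=2$, so its constant is absolute. By (7), $\|P_\sigma\xi\|\le\kappa V^{-1/2}+T$, and hence

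$$\big(\mathbf E\|P_\sigma\xi\|^2\big)^{1/2}\le\frac{\kappa}{\sqrt V}+C\big(n^{-1}+n^{-1/2}V^{-1/4}\big)\le\frac{\kappa}{\sqrt V}\big(1+Cm^{1/2}n^{-1/4}\big).$$

The last step uses $m\le\sqrt n$.

Conversely, $f=B_\sigma+\mathbf 1[\xi>0]$ is monotone, with $\|f\|\le\sqrt V+1$ and $\mathbf E\langle\xi,f\rangle=\kappa$. By (7) and Jensen's inequality,

$$\big(\mathbf E\|P_\sigma\xi\|^2\big)^{1/2}\ge\frac\kappa{\sqrt V+1}.$$

Squaring both bounds and substituting $\kappa^2/V=6/(\varpi n(m^2-1))$ completes the proof. $\square$
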